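# Minimax Spoiler Impact in Party Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

A party is a spoiler if its withdrawal costs another party seats. Boratyn, Słomczyński, Stolicki, and Szufa showed that exact proportionality is the only seats-votes function without spoilers. Indivisible seats rule out exact proportionality, so we ask how small the worst spoiler can be made.

We consider all rules that allocate $k$ seats among $n$ parties on the basis of vote shares and give nothing to parties without votes. The spoiler's votes may be redistributed arbitrarily. For $k\ge n/2$, the least possible worst-case number of seats lost by the other parties is $(1+o(1))\,n/4$ as $n\to\infty$. For $k<n/2$ it is $(1+o(1))\,k(1-k/n)$. These values are attained by every draw of a non-explicit lottery that satisfies quota and is exactly proportional in expectation. Among symmetric rules that leave sufficiently small parties seatless, the optimum is exactly $\min\{k,\lfloor (n-1)/2\rfloor\}$, and Largest Remainders attains it.

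## 1 Introduction

When a party withdraws and its voters turn to other parties, none of those parties loses votes. Some of them may nevertheless lose seats. Boratyn et al. [5] call the withdrawing party a *spoiler* in that case, and measure the effect by its *excess electoral impact*. They prove that only the identity is a spoiler-proof seats-votes function, and they compare four common rules by simulation.

Their measure suggests a design problem that, to our knowledge, has not been posed. Suppose that seats are indivisible but the rule is otherwise ours to choose. *How many seats must a single spoiler be able to take from the other parties?*

### 1.1 Contribution

All results concern one district with $n\ge3$ parties, and rules that give no seats to parties without votes. In this summary we take $k\ge n/2$ seats.

**First.** Among symmetric rules that leave sufficiently small parties seatless, the answer is exactly $\lfloor (n-1)/2\rfloor$, and Largest Remainders is optimal. Jefferson–D'Hondt and Webster–Sainte-Laguë allow a loss of $n-2$ seats once $k\ge(n-2)^2$.

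**Second.** Every rule based on vote shares allows a loss of $n/4-\sqrt n-1$ seats. No symmetry, monotonicity, or proportionality is assumed.

**Third.** The constant $1/4$ is sharp. There are quota rules under which no withdrawal costs the others more than $n/4+O(n^{3/4}\log^{1/4}n)$ seats, and a lottery over such rules is exactly proportional in expectation. For large $n$, giving up symmetry therefore halves the worst case.

**Fourth.** Ranked ballots do not improve the constant $1/4$ for rules that satisfy quota with respect to first preferences.

### 1.2 Related Work

Kaminski [11] studied spoilers in proportional elections empirically. The closest work is [5], from which we take the model, the measure of impact, and the proof device of a virtual party.

In apportionment theory, quota is incompatible with population monotonicity (Balinski and Young [3]). Gölz, Peters, and Procaccia [8] removed the auxiliary regularity assumptions from that theorem, and Varshney [15] did so for four states when house sizes may differ. These results show that some party must be exposed to a paradox. We determine, asymptotically, how many seats must be exposed at once.

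Grimmett [9] gave an unbiased lottery satisfying quota. Its monotonicity has been refined in distributional terms, most recently by Aziz, Mackenzie, and Suzuki [2]. Correlated rounding on the hypersimplex (see [1]) concerns the expected distance between the roundings of two inputs fixed in advance. Our guarantee holds for every draw and for all pairs of elections simultaneously.

Sperner-type obstructions to deterministic rounding were developed by Vander Woude et al. [14], who count the outputs that occur near one input. We need the distances between those outputs instead. The connectivity bounds of Bendersky and Grbić [4] for Vietoris–Rips complexes of hypercubes suggested to us that a factor of two could be saved, although we do not use them.

Our construction uses three classical tools: sampling with permanent random numbers [6], systematic sampling [12], and Erdős's tournaments in which every small set is dominated [7].

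## 2 Introductory Example

Let seven parties compete for 100 seats under Largest Remainders, with 10,000 votes cast. Party G has nine votes and no seat. It withdraws, and D, E, and F receive three votes each.

| party | votes | seats | votes without G | seats without G |
|---|---|---|---|---|
| A | 3049 | 31 | 3049 | 30 |
| B | 2449 | 25 | 2449 | 24 |
| C | 1749 | 18 | 1749 | 17 |
| D | 1248 | 12 | 1251 | 13 |
| E | 948 | 9 | 951 | 10 |
| F | 548 | 5 | 551 | 6 |
| G | 9 | 0 | 0 | 0 |

Half of the remaining parties lose a seat. Six remainders are close to one half, and the set of parties rounded up is replaced by its complement.

No rule can avoid points at which the allocation jumps. It can, however, try to control which allocations meet there. Two complementary halves of the parties differ by $n/2$ lost seats, whereas two independent random halves differ by about $n/4$. These are the two constants that we shall find.

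## 3 Preliminaries

Let $P=\{1,\dots,n\}$, $n\ge3$, be the set of parties, and let $k\ge1$ be the number of seats. For $S\subseteq P$, let $\Delta_S$ be the simplex of vote share vectors supported in $S$, with vertices $\mathbf e_j$. We write $\mathbf v(S)=\sum_{j\in S}v_j$ and $t^+=\max\{t,0\}$.

**Definition 1 (Apportionment Rule).** A *rule* is a map $F:\Delta_P\to\mathbb Z_{\ge0}^P$ such that $\sum_jF_j(\mathbf x)=k$, and $F_j(\mathbf x)=0$ whenever $x_j=0$.

The following properties are assumed only where stated.

- **Quota:** $F_j(\mathbf x)\in\{\lfloor kx_j\rfloor,\lceil kx_j\rceil\}$ for all $\mathbf x$ and $j$.
- **Threshold:** for some $\tau>0$, however small, $x_j<\tau$ implies $F_j(\mathbf x)=0$.
- **Symmetry:** $F$ commutes with permutations of the parties on a permutation-invariant set $\mathcal G$ that is dense in every face of $\Delta_P$.

The set $\mathcal G$ leaves room for tie-breaking. We refer to the following standard rules [13], with ties broken arbitrarily.

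**Rule 1 (Largest Remainders, LR).** Party $j$ receives $\lfloor kx_j\rfloor$ seats. The remaining seats go, one each, to the parties with the largest remainders $r_j=kx_j-\lfloor kx_j\rfloor$.

**Rule 2 (Jefferson–D'Hondt, JDH, and Webster–Sainte-Laguë, WSL).** The seats go to the $k$ largest quotients $x_j/(i-c)$, where $j\in P$ and $i=1,2,\dots$. Here $c=0$ for JDH and $c=1/2$ for WSL.

Throughout, we put
$$\zeta=\min\{1/2,\;k/n\},\qquad D=n\,\zeta(1-\zeta).$$
Thus $D=n/4$ if $k\ge n/2$, and $D=k(1-k/n)$ otherwise.

## 4 Definition of Worst-Case Spoiler Impact

**Definition 2 (Withdrawal).** A *withdrawal* is a triple $(\mathbf x,q,\mathbf y)$ with $\mathbf x,\mathbf y\in\Delta_P$, $x_q>0=y_q$, and $y_j\ge x_j$ for all $j\ne q$. Its *loss* and *gain* under $F$ are
$$\ell=\sum_{j\ne q}\big(F_j(\mathbf x)-F_j(\mathbf y)\big)^+,\qquad g=\sum_{j\ne q}\big(F_j(\mathbf y)-F_j(\mathbf x)\big)^+.$$

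As in [5], redistributed votes may go to parties that previously had none. Since the number of seats is fixed,
$$g=\ell+F_q(\mathbf x).\tag{4.1}$$

**Definition 3 (Worst-Case Spoiler Impact).** $L(F)$ is the largest loss of any withdrawal under $F$.

**Remark 4.1.** The excess electoral impact of [5] equals $2\ell/k$. It is defined as the $L_1$ distance from $F(\mathbf y)/k$ to the set of $\mathbf p\in\Delta_{P\setminus\{q\}}$ with $p_j\ge F_j(\mathbf x)/k$ for $j\ne q$. Each such $\mathbf p$ is at distance $2\sum_j(p_j-F_j(\mathbf y)/k)^+\ge2\ell/k$. Equality holds if the seats of $q$ are handed to the gaining parties without exceeding their gains, which (4.1) permits.

## 5 Symmetric Rules

For symmetric rules with a threshold, the effect seen in Section 2 is unavoidable, and under LR nothing worse can happen.

**Theorem 1.** *Let $h=\min\{k,\lfloor (n-1)/2\rfloor\}$.*

*(a) For every symmetric rule $F$ and every $\varepsilon\in(0,1)$, some withdrawal with $x_q=\varepsilon$ has gain at least $h$. Hence $L(F)\ge h$ if $F$ has a threshold, and $L(F)\ge h-1$ if $F$ satisfies quota.*

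*(b) LR is symmetric, has a threshold, and satisfies $L(\mathrm{LR})=h$.*

*Sketch of Proof.* Let $n-2$ equal parties grow together until their joint seat count is about to reach $h$. A tiny spoiler can decide on which side of that point the election falls. By symmetry, it can also decide which of these parties are seated. Under LR, losers never outnumber gainers, and each loses one seat. The details are in Appendix A. ∎

In the multi-district simulations of [5], WSL is less susceptible to spoilers than LR. For $n\ge4$ and large $k$, the worst case orders them the other way.

**Proposition 2.** *If $k\ge(n-2)^2$, then under both JDH and WSL the withdrawal of a seatless party can cause a loss of at least $n-2$.*

*Proof.* Put $\alpha=k-c$ and $\alpha'=\alpha-(n-3)$, so that $\alpha'>(n-2)(n-3)$. We use unnormalized votes. Party 1 has weight $1$. Each of the parties $2,\dots,n-1$ has weight $(1-c)(1-\delta)/\alpha$ before the withdrawal and $(1-c)(1+\delta)/\alpha'$ after it. Party $n$ initially holds the total difference.

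As $\delta\downarrow0$, the first quotient of party $n$ tends to $(n-2)(n-3)/(\alpha\alpha')<1/\alpha$. For small $\delta$, party 1 therefore initially wins all $k$ seats, since its $k$-th quotient is $1/\alpha$. Afterwards, $n-2$ first quotients exceed its $(k-n+3)$-th quotient $1/\alpha'$. It then keeps at most $k-n+2$ seats. ∎

## 6 Arbitrary Rules

Without symmetry, roughly half of the lower bound survives when $k\ge n/2$.

**Theorem 3.** *Let $F$ be any rule.*

*(a) For every $\varepsilon\in(0,1)$, some withdrawal with $x_q=\varepsilon$ has gain at least $(1-2/n)D$. If $F$ has a threshold, an arbitrarily small seatless party can thus cause a loss of at least $(1-2/n)D$.*

*(b) With no further assumption, $L(F)\ge(1-4/\sqrt n-4/n)\,D$.*

*Sketch of Proof.* A fixed-point argument gives a vote vector near which some mixture of the occurring allocations awards $\zeta$ seats to almost every party. No integer allocation is close to that mixture. For (b), we must also find a party that has votes but few seats, so that its own seats cannot cover the gains of the others. Appendix B contains the proof. ∎

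Our main result is that this bound can be met asymptotically, by rules that satisfy quota and are unbiased on average.

**Theorem 4.** *For all $n\ge3$ and $k\ge1$ there are quota rules $F^{\xi,\eta}$, indexed by $(\xi,\eta)\in[0,1)^2$, with the following properties.*

*(a) If $(\xi,\eta)$ is uniformly distributed, then $\mathbb E\,F^{\xi,\eta}(\mathbf x)=k\mathbf x$ for every $\mathbf x\in\Delta_P$.*

*(b) For every $(\xi,\eta)$ and all $\mathbf x,\mathbf y\in\Delta_P$,*
$$\sum_{j:\;y_j\ge x_j}\big(F^{\xi,\eta}_j(\mathbf x)-F^{\xi,\eta}_j(\mathbf y)\big)^+\le D+O\big(n^{3/4}\log^{1/4}n\big),$$
*with an absolute implied constant. In particular, the right-hand side bounds $L(F^{\xi,\eta})$.*

By (a), the expected seat shares form the identity, which is the spoiler-proof function of [5]. Part (b) compares any two elections, so it also covers several parties withdrawing at once.

*Sketch of Proof.* A *seed* assigns a random cutoff to each party, and the party is rounded up if its remainder exceeds the cutoff. A single seed never takes a seat from a party that gains votes, but on some inputs it allocates a badly wrong number of seats. We therefore keep many seeds.

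On a typical input, switching between two seeds costs about $\sum_jr_j(1-r_j)\le D$ seats, and each input is atypical for only a few seeds. The danger is that each of two elections is atypical for the seed used by the other. To exclude it, we place a tournament on the seeds and let each election use a seed that beats all of its atypical seeds. A small correction with mean zero then restores the total $k$. Appendix C contains the proof. ∎

**Corollary 5.** *As $n\to\infty$, uniformly in $k\ge1$,*
$$\min_F L(F)=(1+o(1))\,D,$$
*whether the minimum is taken over all rules or over quota rules.*

*Proof.* The lower bound is Theorem 3(b). If $k\ge n^{7/8}$, the error in Theorem 4 is $o(D)$. Otherwise every rule has $L(F)\le k=(1+o(1))D$. ∎

With ranked ballots, a rule knows in advance where each party's votes would go: a withdrawal deletes that party from every ranking. Under quota, this knowledge is of little help.

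**Proposition 6.** *Suppose that seats are allocated from distributions of rankings, subject to quota with respect to first preferences. Then deleting a party from some $n$-party election causes a loss of at least $(1-2/n)D-2$.*

*Proof.* Take an election among parties $1,\dots,n-1$ in which each party in $M=\{2,\dots,n-1\}$ has first-preference share $\zeta/k$. Let $H\subseteq M$ consist of those that win a seat. Quota gives $|H|>\zeta(n-2)-1$.

Insert party $n$ at the top of the ballots headed by members of $H$, and at the bottom of all others. Now the members of $H$ have no seats, and party $n$ has fewer than $\zeta|H|+1$. Deleting it gives a gain of at least $|H|$. By (4.1), the loss exceeds $(1-\zeta)|H|-1>\zeta(1-\zeta)(n-2)-2$. ∎

## 7 Conclusions

For $k\ge n/2$, the unavoidable worst-case impact of a spoiler is asymptotically one seat for every four parties. For symmetric rules with a threshold it is one seat for every two parties, and Largest Remainders is exactly optimal in that class.

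Theorem 4 shows that the lower bound is sharp, but it does not give a practical method. Its rules are non-explicit, and their guarantee improves on LR only for very large $n$. We also do not claim that individual draws are weakly monotone in the sense of [5]. Whether a weakly monotone rule can attain $n/4+o(n)$ remains open, as does the true order of the error term.

## Appendix

We use one observation twice.

**(∗)** Let $\mathbf y^*\in\Delta_{P\setminus\{n\}}$, $\varepsilon\in(0,1)$, and $\mathbf x=(1-\varepsilon)\mathbf y^*+\varepsilon\mathbf e_n$. Then $(\mathbf x,n,\mathbf y)$ is a withdrawal for every $\mathbf y\in\Delta_{P\setminus\{n\}}$ sufficiently close to $\mathbf y^*$.

Indeed, for each $j\ne n$, either $x_j<y_j^*$ or $x_j=0$.

### A Proof of Theorem 1

**(a)** Let $M=\{2,\dots,n-1\}$, so that $|M|\ge2h-1$. Call an allocation *high* if it gives $M$ at least $h$ seats, and *low* otherwise. The $h$ largest entries of a high allocation on $M$ sum to at least $h$. A low allocation has at least $|M|-(h-1)\ge h$ zeros on $M$.

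Consider the segment
$$\mathbf y(t)=(1-t)\mathbf e_1+\frac t{|M|}\sum_{j\in M}\mathbf e_j,\qquad t\in[0,1].$$
Let $I_{\rm high}$ be the set of $t$ for which $\mathbf y(t)$ is a limit of points of $\mathcal G\cap\Delta_{P\setminus\{n\}}$ with high allocations. Define $I_{\rm low}$ likewise. These sets are closed and cover $[0,1]$. Density of $\mathcal G$ in the faces $\{\mathbf e_1\}$ and $\Delta_M$ gives $0\in I_{\rm low}$ and $1\in I_{\rm high}$. Hence they share a point $t$.

Put $\mathbf x=(1-\varepsilon)\mathbf y(t)+\varepsilon\mathbf e_n$. By (∗), there is a withdrawal $(\mathbf x,n,\mathbf y)$ with $\mathbf y\in\mathcal G$ such that one of $F(\mathbf x),F(\mathbf y)$ is high and the other is low.

Every permutation $\sigma$ of $M$ fixes $\mathbf x$. Thus $(\mathbf x,n,\sigma\mathbf y)$ is also a withdrawal, and $F(\sigma\mathbf y)=\sigma F(\mathbf y)$. Choose $\sigma$ to align the $h$ largest entries of the high allocation on $M$ with zeros of the low one. Then the loss or the gain is at least $h$, so $g\ge h$ by (4.1).

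For small $\varepsilon$, a threshold gives $F_n(\mathbf x)=0$, and quota gives $F_n(\mathbf x)\le1$. The bounds on $L(F)$ follow from (4.1).

**(b)** LR has a unique outcome on a dense subset of each face, so it is symmetric. If party $j$ is rounded up, then
$$1-r_j\le\sum_{i\text{ rounded up}}(1-r_i)=\sum_{i\text{ not rounded up}}r_i\le(n-1)r_j.$$
Thus $r_j\ge1/n$, and LR has threshold $1/(nk)$. By (a), $L(\mathrm{LR})\ge h$.

For the converse, take a withdrawal with $\ell>0$. Put $d_j=F_j(\mathbf x)-kx_j$ and $d'_j=F_j(\mathbf y)-ky_j$. Since LR rounds up the largest remainders, any two entries of $\mathbf d$ differ by at most $1$. The same holds for $\mathbf d'$.

Some party $i\ne q$ loses a seat, so $d'_i-d_i\le-1$. Hence, for every $j$,
$$d'_j-d_j\le(d'_i+1)-(d_i-1)\le1.$$
Let $W$ be the set of parties that gain seats. Then
$$g=\sum_{j\in W}\big(k(y_j-x_j)+d'_j-d_j\big)\le kx_q+|W|<F_q(\mathbf x)+1+|W|,$$
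so $\ell\le|W|$. By quota, each loser other than $q$ loses exactly one seat, so $\ell+|W|\le n-1$. Therefore $2\ell\le n-1$. Trivially, $\ell\le k$. ∎

### B Proof of Theorem 3

Fix a rule $F$. For $S\subseteq P$ and $\mathbf x^*\in\Delta_S$, a *local lottery* at $\mathbf x^*$ is a random allocation $\mathbf U$ each of whose values is attained by $F$ in every neighborhood of $\mathbf x^*$ in $\Delta_S$.

We use a standard consequence of Brouwer's theorem: a continuous self-map of a simplex that sends every face into itself is surjective.

**Lemma B.1.** *Let $S\subseteq P$ be the disjoint union of $M$ and $B\neq\emptyset$, and let $\boldsymbol\beta\in\Delta_B$. There is a point $\mathbf x^*\in\Delta_S$, whose restriction to $B$ is a non-negative multiple of $\boldsymbol\beta$, and a local lottery $\mathbf U$ at $\mathbf x^*$ with $\mathbb E\,U_j=\zeta$ for all $j\in M$.*

*Proof.* Triangulate $\Delta_S$ with mesh at most $1/\nu$. Let $F^\nu$ be the piecewise linear map that agrees with $F$ at the vertices. Its coordinates sum to $k$, and $F^\nu_j(\mathbf x)=0$ whenever $x_j=0$. Define $\Psi:\Delta_S\to\Delta_S$ by
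$$\Psi_j(\mathbf x)=\frac{F^\nu_j(\mathbf x)}k\quad(j\in M),\qquad \Psi_j(\mathbf x)=\frac{x_j}{\mathbf x(B)}\sum_{i\in B}\frac{F^\nu_i(\mathbf x)}k\quad(j\in B),$$
where the second expression is read as $0$ if $\mathbf x(B)=0$. The sum in that expression is continuous and vanishes when $\mathbf x(B)=0$, so $\Psi$ is continuous. It sends every face into itself, and is therefore surjective.

Since $\zeta|M|<k$, some $\mathbf x^\nu$ is mapped to the point equal to $\zeta/k$ on $M$ and to $(1-\zeta|M|/k)\boldsymbol\beta$ on $B$. The restriction of $\mathbf x^\nu$ to $B$ is then a positive multiple of $\boldsymbol\beta$. Moreover, $F^\nu(\mathbf x^\nu)$ equals $\zeta$ on $M$ and is a convex combination of $|S|$ allocations attained within distance $1/\nu$ of $\mathbf x^\nu$.

There are finitely many allocations. Along a subsequence $\nu\to\infty$, these $|S|$ allocations are therefore constant, while their weights and the points $\mathbf x^\nu$ converge. The limits give $\mathbf U$ and $\mathbf x^*$. ∎

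**Lemma B.2.** *Let $q\notin M$, let $\mathbf v$ be an allocation, and let $\mathbf U$ be a random allocation with $\mathbb E\,U_j=\zeta$ on $M$. Suppose that for each value $\mathbf u$ of $\mathbf U$ we are given a withdrawal of $q$ whose two allocations are $\mathbf u$ and $\mathbf v$, in either order. Then the expected gain is at least $\zeta(1-\zeta)|M|$.*

*Proof.* For each $j\in M$,
$$(1-\zeta)\,\mathbb E(U_j-v_j)^++\zeta\,\mathbb E(v_j-U_j)^+\ge\zeta(1-\zeta).$$
The first term suffices if $v_j=0$, and the second if $v_j\ge1$. Now sum over $M$. By (4.1), both $\sum_{j\in M}(U_j-v_j)^+$ and $\sum_{j\in M}(v_j-U_j)^+$ are at most the gain. ∎

**Proof of (a).** Apply Lemma B.1 with $B=\{1\}$ and $M=\{2,\dots,n-1\}$, and call the resulting point $\mathbf y^*$. Put $\mathbf x=(1-\varepsilon)\mathbf y^*+\varepsilon\mathbf e_n$. By (∗), Lemma B.2 applies with $\mathbf v=F(\mathbf x)$. Some withdrawal of party $n$ from $\mathbf x$ thus has gain at least $\zeta(1-\zeta)(n-2)=(1-2/n)D$. If $F_n(\mathbf x)=0$, the gain equals the loss. ∎

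**Proof of (b).** Write $L=L(F)$. We must show that $L\ge\zeta(1-\zeta)(n-4\sqrt n-4)$, and we may assume that the right-hand side is positive. Split $P\setminus\{1,2,3\}$ into sets $Q$ and $M$ with $|Q|=\lceil2\sqrt n\rceil$. Then $|M|\ge n-2\sqrt n-4$.

*Step 1: a region where parties 1 and 2 hold all but $4L$ seats.* The function $G(t)=F_1(t\mathbf e_1+(1-t)\mathbf e_2)$ takes finitely many values. Choose $0<t<t'<1$ with $G(t)=G(t')$.

Let $\mathbf x$ satisfy $x_3=0$, $x_1\ge t$, and $x_2\ge1-t'$. Both arrows in
$$t\mathbf e_1+(1-t)\mathbf e_2\ \longrightarrow\ t\mathbf e_1+(1-t)\mathbf e_3\ \longrightarrow\ \mathbf x$$
are withdrawals, so $F_1(\mathbf x)\ge G(t)-2L$. Likewise,
$$t'\mathbf e_1+(1-t')\mathbf e_2\ \longrightarrow\ t'\mathbf e_3+(1-t')\mathbf e_2\ \longrightarrow\ \mathbf x$$
gives $F_2(\mathbf x)\ge k-G(t')-2L$. Consequently,
$$\sum_{j\in Q}F_j(\mathbf x)\le4L.\tag{B.1}$$

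*Step 2: a local lottery.* Let $B=Q\cup\{1,2\}$. Since $t+(1-t')<1$, we can choose $\boldsymbol\beta\in\Delta_B$ that is positive on $Q$ and has $\beta_1>t$ and $\beta_2>1-t'$. Take $\mathbf x^*$ and $\mathbf U$ from Lemma B.1, with $S=P\setminus\{3\}$.

Let $q$ be any party with $x^*_q>0$. Put $y_q=0$ and $y_j=x_j^*+x_q^*/(n-1)$ for $j\ne q$. Then $(\mathbf x,q,\mathbf y)$ is a withdrawal for all $\mathbf x$ near $\mathbf x^*$. Lemma B.2 with $\mathbf v=F(\mathbf y)$, together with (4.1), yields
$$L\ge\zeta(1-\zeta)\,|M\setminus\{q\}|-\mathbb E\,U_q.\tag{B.2}$$

*Step 3: the choice of $q$.* Suppose first that $x_q^*>0$ for some $q\in M$. Then $\mathbb E\,U_q=\zeta\le2\zeta(1-\zeta)$, and (B.2) gives $L\ge\zeta(1-\zeta)(|M|-3)$.

Otherwise $\mathbf x^*=\boldsymbol\beta$. By (B.1), every value of $\mathbf U$ gives $Q$ at most $4L$ seats. Hence some $q\in Q$ has $\mathbb E\,U_q\le4L/|Q|\le2L/\sqrt n$. For this party $x_q^*>0$, and (B.2) gives
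$$L\ge\frac{\zeta(1-\zeta)|M|}{1+2/\sqrt n}\ge\zeta(1-\zeta)\big(|M|-2\sqrt n\big).$$
Since $3\le2\sqrt n$, the required bound holds in both cases. ∎

### C Proof of Theorem 4

Put
$$m=\big\lceil\sqrt{n\ln n}\,\big\rceil,\qquad N=64^m,\qquad T=15+5\sqrt{nm}=O\big(n^{3/4}\log^{1/4}n\big).$$
We prove (b) with the bound $D+9T+4$.

**The tournament.** Fix a tournament on $\{1,\dots,N\}$ in which, for every set of at most $2m$ vertices, some vertex outside the set beats all its members. Such a tournament exists by Erdős's argument [7]. With $K=2m$ we have $N=8^K$, and a uniformly random tournament fails with probability at most
$$\binom NK(1-2^{-K})^{N-K}\le\exp\big(K^2\ln8-4^K+1\big)<1.$$

**The seeds.** To each vertex $s$ we attach a seed $\mathbf u^s\in[0,1)^n$. Write $\langle\cdot\rangle$ for the fractional part. For $\mathbf r\in[0,1)^n$ and $\xi\in[0,1)$, define
$$a^s_j(\mathbf r,\xi)=\begin{cases}1&\text{if }\langle u^s_j+\xi\rangle<r_j,\\0&\text{otherwise,}\end{cases}\qquad V(\mathbf r)=\sum_jr_j(1-r_j).$$

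**Lemma C.1.** *The seeds can be chosen so that every $\mathbf r\in[0,1)^n$ has a set $C(\mathbf r)$ of at most $2m$ vertices with the following property. For all distinct $s,t\notin C(\mathbf r)$ and all $\xi$, the vectors $\mathbf a^s=\mathbf a^s(\mathbf r,\xi)$ and $\mathbf a^t=\mathbf a^t(\mathbf r,\xi)$ satisfy*
$$\Big|\sum_j(a^s_j-r_j)\Big|\le T,\tag{C.1}$$
$$\lVert\mathbf a^s-\mathbf r\rVert_1\le2V(\mathbf r)+T,\tag{C.2}$$
$$\sum_ja^s_j(1-a^t_j)\le V(\mathbf r)+T.\tag{C.3}$$

*Proof.* Choose all $u^s_j$ independently and uniformly. The inequalities say that $\sum_j\varphi(a^s_j,a^t_j,r_j)\le T$ whenever $\varphi(a,b,r)$ is one of the four functions
$$a-r,\qquad r-a,\qquad |a-r|-2r(1-r),\qquad a(1-b)-r(1-r).$$
For $a,b\in\{0,1\}$ and $r\in[0,1]$, each of them takes values in $[-1,1]$ and is 3-Lipschitz in $r$. Each has mean zero when $a$ and $b$ are independent Bernoulli variables with parameter $r$.

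Cut $[0,1)$ into $n$ equal half-open intervals. Fix a box $R=R_1\times\dots\times R_n$ of such intervals, one further interval $\Xi$, a function $\varphi$, and an ordered pair $(s,t)$ with $s\ne t$. Put
$$Y_j=\sup_{r_j\in R_j,\ \xi\in\Xi}\varphi(a^s_j,a^t_j,r_j).$$
The variable $Y_j$ depends only on $u^s_j$ and $u^t_j$. Hence $Y_1,\dots,Y_n$ are independent, with values in $[-1,1]$.

Let $r^0_j$ and $\xi^0$ be the left endpoints of $R_j$ and $\Xi$. The indicator $a^s_j$ is constant on $R_j\times\Xi$ unless, modulo $1$,
$$u^s_j+\xi^0\in[-1/n,\,0]\cup[r^0_j-1/n,\ r^0_j+1/n].$$
This has probability at most $3/n$, and the same applies to $a^t_j$. If both indicators are constant, $Y_j$ exceeds the value of $\varphi$ at $(r_j^0,\xi^0)$ by at most $3/n$. Otherwise it exceeds that value by at most $2$. The value has mean zero, so
$$\mathbb E\,Y_j\le\frac3n+2\cdot\frac6n=\frac{15}n.$$

By Hoeffding's inequality [10], a sum of $n$ independent variables in $[-1,1]$ exceeds its mean by $\theta>0$ with probability at most $e^{-\theta^2/(2n)}$. Taking $\theta=5\sqrt{nm}$ gives
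$$\Pr\Big[\sum_jY_j>T\Big]\le e^{-12.5m}.$$

Call $(s,t)$ *bad for $R$* if this event occurs for some $\varphi$ and $\Xi$. A pair is bad with probability at most $4ne^{-12.5m}$, and these events are independent for vertex-disjoint pairs. The probability that some box has $m$ vertex-disjoint bad pairs is therefore at most
$$n^nN^{2m}\big(4ne^{-12.5m}\big)^m\le\exp\big(m^2+9m^2+2m^2-12.5m^2\big)<1.$$
Here we used $n\ln n\le m^2$, $2\ln64<9$, and $\ln(4n)\le2\sqrt n\le2m$.

Fix seeds for which no box has $m$ such pairs. For each box, choose a maximal family of vertex-disjoint bad pairs. For $\mathbf r$ in that box, let $C(\mathbf r)$ be the set of their vertices. It has fewer than $2m$ elements, and by maximality no pair outside it is bad. ∎

Since $N\ge2m+2$, inequalities (C.1) and (C.2) hold for every $s\notin C(\mathbf r)$.

**The rules.** Given $\mathbf x$, let $r_j=kx_j-\lfloor kx_j\rfloor$. The sum $\rho=\sum_jr_j$ is an integer not exceeding $k$. By the Cauchy–Schwarz inequality,
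$$V(\mathbf r)\le\rho(1-\rho/n)\le D.\tag{C.4}$$
We select the $\rho$ parties to be rounded up in three steps.

*Step 1: choosing a seed.* Let $s(\mathbf r)$ be the least vertex outside $C(\mathbf r)$ that beats every member of $C(\mathbf r)$. Put $\mathbf a=\mathbf a^{s(\mathbf r)}(\mathbf r,\xi)$. The vertex does not depend on $\xi$, so $\mathbb E_\xi\,\mathbf a=\mathbf r$.

*Step 2: correcting the total.* Write $V=V(\mathbf r)$. We construct $\mathbf z\in[0,1]^n$ that vanishes wherever $\mathbf r$ does and satisfies
$$\sum_jz_j=\rho,\qquad\mathbb E_\xi\,\mathbf z=\mathbf r,\qquad\lVert\mathbf z-\mathbf a\rVert_1\le4T.\tag{C.5}$$
If $V\le T$, then $\mathbf z=\mathbf r$ works, by (C.2). Otherwise let $\mu=T/V<1$, and put
$$z_j=\mu r_j+(1-\mu)a_j-(1-\mu)\frac{r_j(1-r_j)}V\sum_i(a_i-r_i).$$
By (C.1), the last term is at most $\mu r_j(1-r_j)$ in absolute value. The first two terms sum to a number in $[\mu r_j,\ 1-\mu(1-r_j)]$. Hence $0\le z_j\le1$. If $r_j=0$, then $a_j=0$ and $z_j=0$.

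The two equalities in (C.5) follow by summing over $j$ and by averaging over $\xi$. Finally, (C.1) and (C.2) give
$$\lVert\mathbf z-\mathbf a\rVert_1\le\mu(2V+T)+T\le4T.$$

*Step 3: systematic sampling [9, 12].* Tile $[0,\rho)$ with half-open intervals of lengths $z_j$. Place the parties with $a_j=1$ first, and order each of the two groups by index. Let $b_j=1$ if the interval of party $j$ meets $\eta+\mathbb Z$, and let $b_j=0$ otherwise.

Then $\sum_jb_j=\rho$, $\mathbb E_\eta\,\mathbf b=\mathbf z$, and $b_j=0$ whenever $r_j=0$. Each group occupies one interval, so within a group the sums of $b_j$ and of $z_j$ differ by at most $1$. As $\mathbf a$ is identically $1$ on one group and $0$ on the other,
$$\lVert\mathbf b-\mathbf a\rVert_1\le\lVert\mathbf z-\mathbf a\rVert_1+2\le4T+2.\tag{C.6}$$

Set $F_j^{\xi,\eta}(\mathbf x)=\lfloor kx_j\rfloor+b_j$. This is a quota rule with expectation $k\mathbf x$, which proves (a).

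**The guarantee.** Fix $\xi,\eta,\mathbf x,\mathbf y$. Let $\mathbf r$, $\mathbf b$, and $s=s(\mathbf r)$ be the objects constructed for $\mathbf x$. Let $\mathbf r'$, $\mathbf b'$, and $t=s(\mathbf r')$ be those for $\mathbf y$.

Call $j$ a *victim* if $y_j\ge x_j$ and $F_j^{\xi,\eta}(\mathbf y)<F_j^{\xi,\eta}(\mathbf x)$. For a victim we must have
$$\lfloor ky_j\rfloor=\lfloor kx_j\rfloor,\qquad r_j\le r'_j,\qquad b_j=1,\qquad b'_j=0.$$
Each victim loses exactly one seat, so the sum in (b) is the number of victims.

By (C.6), applied to both elections, all but at most $8T+4$ victims satisfy $a^s_j(\mathbf r,\xi)=1$ and $a^t_j(\mathbf r',\xi)=0$. This means that
$$\langle u^s_j+\xi\rangle<r_j\le r'_j\le\langle u^t_j+\xi\rangle.\tag{C.7}$$
If $s=t$, no party satisfies (C.7). Suppose that $s\ne t$. Then each party satisfying (C.7) contributes $1$ to the left-hand side of (C.3) for the pair $(s,t)$, both at $\mathbf r$ and at $\mathbf r'$.

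We have $s\notin C(\mathbf r)$ and $t\notin C(\mathbf r')$. If $t\in C(\mathbf r)$, then $s$ beats $t$. If $s\in C(\mathbf r')$, then $t$ beats $s$. These cannot both happen in a tournament, so $s$ and $t$ both lie outside at least one of $C(\mathbf r)$ and $C(\mathbf r')$.

Applying (C.3) and (C.4) at the corresponding vector, we find that at most $D+T$ parties satisfy (C.7). There are thus at most $D+9T+4$ victims. ∎

## References

[1] N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996.

[2] H. Aziz, S. Mackenzie, M. Suzuki. Sampford apportionment satisfies threshold monotonicity. arXiv:2609.27956.

[3] M. L. Balinski, H. P. Young. *Fair Representation*, 2nd ed. Brookings Institution Press, 2001.

[4] M. Bendersky, J. Grbić. On the connectivity of the Vietoris–Rips complex of a hypercube graph. Preprint, 2023.

[5] D. Boratyn, W. Słomczyński, D. Stolicki, S. Szufa. Spoiler susceptibility in party elections. arXiv:2202.05115.

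[6] K. R. W. Brewer, L. J. Early, S. F. Joyce. Selecting several samples from a single population. *Australian Journal of Statistics* 14, 1972.

[7] P. Erdős. On a problem in graph theory. *Mathematical Gazette* 47, 1963.

[8] P. Gölz, D. Peters, A. D. Procaccia. In this apportionment lottery, the house always wins. arXiv:2202.11061.

[9] G. Grimmett. Stochastic apportionment. *American Mathematical Monthly* 111, 2004.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.

[11] M. M. Kaminski. Spoiler effects in proportional representation systems: evidence from eight Polish parliamentary elections, 1991–2015. *Public Choice* 176, 2018.

[12] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.

[13] F. Pukelsheim. *Proportional Representation*, 2nd ed. Springer, 2017.

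[14] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694.

[15] L. R. Varshney. Quota and population monotonicity across house sizes are incompatible for apportionment to four states. arXiv:2608.02759.
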